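\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\ICFD}{\ensuremath{\mathsf{ICFD}}\xspace}
\newcommand{\PROP}{\ensuremath{\mathsf{PROP}}\xspace}
\newcommand{\EF}{\ensuremath{\mathsf{EF}}\xspace}
\newcommand{\EFO}{\ensuremath{\mathsf{EF1}}\xspace}
\newcommand{\EFX}{\ensuremath{\mathsf{EFX}}\xspace}
\newcommand{\LCS}{\textsc{List Circuit SAT}\xspace}
\newcommand{\NPoly}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}}\xspace}
\newcommand{\vcn}{\mathsf{vcn}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{RR}{Reduction Rule}

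\title{Kernelization of Incomplete Connected Fair Division:\\ Optimal Exponents Unless \NPoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Incomplete Connected Fair Division} (\ICFD), exactly $p$ vertices of an item graph must be divided fairly into connected bundles, one per agent. Gahlawat and Zehavi gave exponential kernels for this problem and ruled out polynomial ones unless \NPoly. We determine, under the same assumption, how far these kernels can be improved. Let $\vcn$ be the vertex cover number, $\val$ the number of distinct values, $a$ the number of agent types, and $b$ the bit length of the largest value.

For \EF, \EFO, and \EFX with $a\ge2$ types, we give a kernel with $\Oh(p\,2^{\vcn}\val^{a-1})$ vertices. Unless \NPoly, for every fixed $a\ge 2$, a compression to $2^{\alpha\cdot\vcn}\val^{\beta}(p+b)^{\Oh(1)}$ bits exists if and only if $\alpha\ge1$ and $\beta\ge a-1$. For \PROP, we give a kernel with $\Oh(ap\,2^{\vcn})$ vertices, and under the same assumption the base $2$ is optimal even for two identical agents. The usual method of OR-composition cannot prove the bound on $\alpha$ for \PROP or \EF: for fixed $a$ and every $\eps>0$, both have oracle communication protocols of cost $2^{\eps\cdot\vcn}(\val+p+b)^{\Oh(1)}$. Our proof instead turns a compression into lists of candidate symbols for a Reed--Solomon codeword and then decodes.
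\end{abstract}

\section{Introduction}
Fair division asks how to share indivisible items among agents who value them differently. When the items are rooms or plots of land, a share is often useful only if it is contiguous. Bouveret et al.~\cite{Bouveret} modeled this by placing the items on the vertices of a graph and requiring every bundle to be connected. Gahlawat and Zehavi~\cite{GZ} generalized this model to \textsc{Incomplete Connected Fair Division} (\ICFD), in which exactly $p$ items are handed out.

The item graph may be much larger than $p$, so one would like to discard most of it in polynomial time. The reduction rule of~\cite{GZ} fixes a vertex cover and keeps $p$ items for each combination of a neighborhood and a vector of values. If the vertex cover number is $\vcn$, and there are $\val$ distinct values and $a$ agent types, this leaves $\Oh(p\,2^{\vcn}\val^{a})$ vertices. The same paper excludes compressions of size polynomial in $\vcn+\val+p$, unless \NPoly. These two results are far apart. They leave open whether the factor $2^{\vcn}$ could be $1.01^{\vcn}$, or even $2^{\sqrt{\vcn}}$, and they give no lower bound on the exponent of $\val$.

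\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Fairness} & \textbf{Vertices in our kernel} & \textbf{Excluded compression sizes}\\ \hline
\EF, \EFO, \EFX & $\Oh(p\,2^{\vcn}\val^{a-1})$ & $2^{(1-\eps)\vcn}\val^{\Oh(1)}$ and $2^{\Oh(\vcn)}\val^{a-1-\eps}$\\
(fixed $a\ge2$) & [Theorem~\ref{th:kernel}] & [Theorem~\ref{th:envy}]\\ \hline
\PROP & $\Oh(ap\,2^{\vcn})$ & $2^{(1-\eps)\vcn}\val^{\Oh(1)}$\\
 & [Theorem~\ref{th:kernel}] & [Theorem~\ref{th:prop}]\\ \hline
\end{tabular}
\caption{Our main bounds. The last column assumes $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$ and allows any further factor polynomial in $p$ and the bit length $b$ of the largest value.}
\label{tab}
\end{table}

\noindent\textbf{Our Contribution.}
We determine the base of the exponential in $\vcn$ and the exponent of $\val$; see Table~\ref{tab}. The fairness notions are defined in Section~\ref{S:prelim}, and values are encoded in binary throughout. First, we show that one factor of $\val$ can be saved for the envy-based notions, and all of them for \PROP.

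\begin{theorem}\label{th:kernel}
For $\varphi\in\{\EF,\EFO,\EFX\}$, $\varphi$-\ICFD with $a\ge2$ agent types has a kernel with at most $2p\,2^{\vcn}\val^{a-1}+\vcn$ vertices, which can be encoded in $2^{\vcn}\val^{a-1}(p+b)^{\Oh(1)}$ bits. \PROP-\ICFD with $a\ge1$ types has a kernel with at most $ap\,2^{\vcn}+\vcn+1$ vertices, which can be encoded in $2^{\vcn}(p+b)^{\Oh(1)}$ bits.
\end{theorem}

Our main results show that these exponents cannot be lowered.

\begin{theorem}\label{th:prop}
Let $0<\eps<1$. Unless \NPoly, \PROP-\ICFD has no compression of size $2^{(1-\eps)\vcn}(\val+p+b)^{\Oh(1)}$, even for two agents with identical valuations.
\end{theorem}

\begin{theorem}\label{th:envy}
Fix $\varphi\in\{\EF,\EFO,\EFX\}$, an integer $a\ge2$, and $0<\eps<1$. Unless \NPoly, $\varphi$-\ICFD with $a$ agent types has no compression of any of the following sizes:
\begin{enumerate}
\item[(i)] $2^{(1-\eps)\vcn}\,(\val+p+b)^{\Oh(1)}$;
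\item[(ii)] $\val^{a-1-\eps}\,(p+b)^{\Oh(1)}$, even on trees with $\vcn=2$ and with $3a-2$ agents;
\item[(iii)] $\bigl(2^{\vcn/\rho}+\val^{(a-1)/(1-\rho)}\bigr)^{1-\eps}(p+b)^{\Oh(1)}$, for any fixed rational $0<\rho<1$.
\end{enumerate}
\end{theorem}

Part (iii) says that the two factors are needed \emph{simultaneously}. Since $xy\le x^{1/\rho}+y^{1/(1-\rho)}$, our kernel attains this bound with $\eps=0$ for every $\rho$. Taking $\rho=\eps=1/2$ shows, for example, that the product $2^{\vcn}\val^{a-1}$ cannot be replaced by the sum $2^{\vcn}+\val^{a-1}$.

Next, we address the dependence on $a$. In~\cite[Theorem~3]{GZ}, the kernel for the envy-based notions is stated with $p\,2^{\vcn}\val^{\val}+\vcn$ vertices. The proof there establishes the bound with $\val^a$ and then uses $a\le\val$. This inequality can fail, since two values allow arbitrarily many types. We show that no other kernel is likely to achieve the stated bound, which would be $8p+1$ on the following instances.

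\begin{theorem}\label{th:star}
Let $\varphi\in\{\EF,\EFO,\EFX\}$. Unless \NPoly, $\varphi$-\ICFD has no kernel with $p^{\Oh(1)}$ vertices, even when the input is a star and all values lie in $\{0,1\}$.
\end{theorem}

Finally, we explain why the lower bounds in $\vcn$ need a different method from the usual one. A lower bound proved by an OR-composition also applies to \emph{oracle communication protocols}~\cite{DvM}, an interactive generalization of compression. For \ICFD, such protocols are much cheaper than Theorems~\ref{th:prop} and~\ref{th:envy} allow compressions to be.

\begin{theorem}\label{th:protocol}
For every fixed $a\ge1$ and $\eps>0$, \PROP-\ICFD and \EF-\ICFD with $a$ agent types have oracle communication protocols of cost $2^{\eps\cdot\vcn}(\val+p+b)^{\Oh(1)}$.
\end{theorem}

To get past this obstacle, we reduce from a problem we call \LCS. Its input is one small circuit and a long list of partial assignments, and it asks whether some listed assignment extends to a satisfying one. A compression that shortens the list lets us certify that the right partial assignment, if unique, belongs to a small set. We apply this to each symbol of a Reed--Solomon encoding of a satisfying assignment and recover the assignment from the resulting sets. We then store each list entry in a single item of an \ICFD instance, partly in its neighborhood and partly in its values.

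\smallskip
\noindent\textbf{Brief Survey.}
Connected allocations that are envy-free up to one item were studied by Bil\`o et al.~\cite{Bilo}, and the parameterized complexity of complete connected allocations by Deligkas et al.~\cite{Deligkas}. The closest work to ours is~\cite{GZ}, which contains the only kernelization bounds for \ICFD that we know of. Later, Ajaykrishnan and Lokshtanov~\cite{AL} proved that \EF-\ICFD is W[1]-hard parameterized by $p$ and the number of agents, even on stars with unary values, and gave a parameterized approximation scheme. From these two papers we take the idea of using agents with single leaves to bound the value of a central bundle. Forcing cut vertices with worthless leaves is from~\cite{GZ}.

Lower bounds by composition originate with Bodlaender et al.~\cite{BDFH} and Fortnow and Santhanam~\cite{FS}, and were made quantitative by Dell and van Melkebeek~\cite{DvM}. Our argument for \LCS combines two existing ideas. Discarding a candidate by exhibiting two sublists with the same compressed output is due to Fomin and Golovach~\cite{FG}. Recovering an isolated satisfying assignment from lists of candidate Reed--Solomon symbols was done by Sivakumar~\cite{Sivakumar} in his study of membership comparable sets, using the interpolation method of Ar et al.~\cite{ALRS} (see also Sudan~\cite{Sudan}).

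\smallskip
\noindent\textbf{Motivation.}
An allocator who needs few items from a large stock wants a shortlist that is guaranteed to contain a fair allocation whenever one exists. Our results describe how the size of such a shortlist depends on the graph and on the diversity of the agents. There is also a methodological reason to study the question. Keeping a few vertices for each of the $2^{\vcn}$ neighborhoods is a standard reduction rule, and \ICFD is a natural problem for which this factor is needed although OR-compositions cannot show it.

\section{Preliminaries}\label{S:prelim}
We write $[\ell]=\{1,\dots,\ell\}$. Logarithms are in base $2$. For a numerical function $f$ and a set $B$, we write $f(B)=\sum_{v\in B}f(v)$.

\smallskip
\noindent\textbf{Graph Theory.}
The open neighborhood of $v$ is $N(v)$. A set $B\subseteq V(G)$ is \emph{connected} if $G[B]$ is, and the empty set counts as connected. For a nonempty connected set $B$, let $\tau(B)$ be the set of all $v\in B$ such that $B\setminus\{v\}$ is connected. This set is nonempty. The size of a smallest vertex cover of $G$ is $\vcn$.

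\smallskip
\noindent\textbf{Incomplete Connected Fair Division.}
An instance consists of a connected graph $G$ on $m$ vertices, $n$ agents with additive valuations $u_i\colon V(G)\to\mathbb{N}_0$, and an integer $p$. An \emph{allocation} is a tuple $(\pi_1,\dots,\pi_n)$ of disjoint nonempty connected sets, called \emph{bundles}, of total size exactly $p$. We may assume $n\le p\le m$. An allocation satisfies \PROP if $u_i(\pi_i)\ge u_i(V(G))/n$ for every agent $i$. For a nonempty connected set $B$, define
\[
u_i^{\EF}(B)=u_i(B),\qquad u_i^{\EFX}(B)=\max_{v\in\tau(B)}u_i(B\setminus\{v\}),\qquad u_i^{\EFO}(B)=\min_{v\in\tau(B)}u_i(B\setminus\{v\}).
\]
Note that $u_i^{\EF}\ge u_i^{\EFX}\ge u_i^{\EFO}$. For $\varphi\in\{\EF,\EFO,\EFX\}$, an allocation satisfies $\varphi$ if $u_i(\pi_i)\ge u_i^{\varphi}(\pi_{i'})$ for all agents $i,i'$. The problem $\varphi$-\ICFD asks whether some allocation satisfies $\varphi$. These are the definitions of~\cite{GZ}.

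Agents have the same \emph{type} if their valuations are equal. We number the types $1,\dots,a$, reserve the letter $j$ for types, and write $u_j$ for the valuation of type $j$. The number of distinct integers of the form $u_i(v)$ is $\val$, and $b$ is the bit length of the largest one.

\smallskip
\noindent\textbf{Parameterized Complexity.}
A \emph{compression} of size $g$ is a deterministic polynomial-time algorithm that maps each instance to a string of at most $g$ bits, where $g$ is a function of the parameters. The string must belong to a fixed, arbitrary language exactly when the input is a Yes-instance. A \emph{kernel} outputs an equivalent instance of the same problem. In an \emph{oracle communication protocol}, Alice holds the input and runs in polynomial time, while Bob has unbounded power but does not see the input. After they exchange messages, Alice must decide the instance. The \emph{cost} is the number of bits that Alice sends.

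\subsection{Preliminary Results and Observations}
The first two observations are used in our algorithms.

\begin{observation}\label{O:cover}
Fix $\gamma>0$. In polynomial time, we can either find a minimum vertex cover and conclude that $2^{\gamma\cdot\vcn}\le m^2$, or conclude that $m^2<2^{\gamma\cdot\vcn}$. In the latter case, the instance can be encoded in $2^{\gamma\cdot\vcn}(p+b)^{\Oh(1)}$ bits.
\end{observation}
\begin{proof}
Branch on the two endpoints of an uncovered edge, up to depth $(2/\gamma)\log m$. For the encoding, write down the adjacency matrix and the $mn\le mp$ values.
\end{proof}

\begin{observation}\label{O:twin}
Let $B$ be connected, let $v\in B$ and $v'\notin B$ satisfy $N(v)=N(v')$, and let $B'=(B\setminus\{v\})\cup\{v'\}$. Then $B'$ is connected. If $u_i(v')\le u_i(v)$, then $u_i^\varphi(B')\le u_i^\varphi(B)$ for every $\varphi\in\{\EF,\EFO,\EFX\}$.
\end{observation}
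\begin{proof}
Replacing $v$ by $v'$ is an isomorphism from $G[B]$ to $G[B']$. It maps $\tau(B)$ onto $\tau(B')$, and if $u_i(v')\le u_i(v)$, it does not increase the $u_i$-value of any subset.
\end{proof}

Our reductions use the Berger code~\cite{Berger}. For $z\in\{0,1\}^\ell$, let $\code(z)$ be $z$ followed by the number of zeros of $z$, written with $\lceil\log(\ell+1)\rceil$ bits. Its length is $t=\ell+\lceil\log(\ell+1)\rceil$. We identify strings in $\{0,1\}^t$ with subsets of $[t]$.

\begin{observation}\label{O:code}
If $\code(z)\subseteq\code(z')$, then $z=z'$.
\end{observation}
\begin{proof}
The first $\ell$ positions give $z\subseteq z'$. The others show that $z$ has at most as many zeros as $z'$.
\end{proof}

We also need the standard encoding of circuits by subset sums. Our circuits consist of NAND gates of fan-in two, and $|D|$ is the number of inputs and gates of a circuit $D$.

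\begin{lemma}\label{L:sum}
Given a circuit $D$, we can compute in polynomial time a set of $\nu\le2|D|$ variables that includes the inputs of $D$, two \emph{literals} $e_x^0,e_x^1$ for each variable $x$, a positive integer $\sigma(e)$ for each literal $e$, and an integer $\Theta$, with the following properties.
\begin{enumerate}
\item A set $E$ of literals with $\sigma(E)=\Theta$ contains exactly one literal of each variable, and the assignment given by their superscripts satisfies $D$.
\item Every satisfying assignment of $D$ arises from such a set $E$.
\item The sum $\Sigma$ of $\sigma$ over all literals satisfies $0\le\Theta\le\Sigma\le2^{\Oh(\nu)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a variable for each input, and two variables $g,g'$ for each gate $g$. Regard the literals as $0/1$ unknowns that indicate membership in $E$. Impose $e_x^0+e_x^1=1$ for each variable $x$, and $e_o^1=1$ for the output $o$. For each gate $g$ with incoming wires $x,x'$, impose $e_x^1+e_{x'}^1+2e_g^1+e_{g'}^1=3$. This equation can be met by a choice of $e_{g'}^1$ exactly when $e_g^1$ is the NAND of $e_x^1$ and $e_{x'}^1$.

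Assign one base-$6$ digit to each equation. The digits of $\sigma(e)$ are the coefficients of $e$, and the digits of $\Theta$ are the right-hand sides. In each equation, the sum of the coefficients is at least the right-hand side and at most $5$. Hence $\Theta\le\Sigma$, no carries occur, and $\sigma(E)=\Theta$ holds exactly when all equations hold.
\end{proof}

\section{Smaller Kernels}\label{S:kernel}
Apply Observation~\ref{O:cover} with $\gamma=1$. If $m^2<2^{\vcn}$, the instance already meets the bounds of Theorem~\ref{th:kernel}. So assume that we have a minimum vertex cover $U$, and let $I=V(G)\setminus U$.

Each rule below marks some vertices of $I$ and deletes the rest of $I$, giving a graph $G'$. Every deleted vertex has $p$ marked vertices with the same neighborhood. Therefore $G'$ is connected and has at least $p$ vertices.

\subsection{Kernel for \EF-\ICFD, \EFO-\ICFD, and \EFX-\ICFD}
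An item can be replaced by one that is equally good for its owner and no better for anyone else. So one coordinate of its value vector need not be matched exactly.

\begin{RR}\label{RR1}
For $j\in\{1,2\}$, partition $I$ into \emph{$j$-classes}: two vertices are in the same $j$-class if they have the same neighborhood and the same value for every type other than $j$. In each $j$-class, mark $p$ vertices of smallest $u_j$-value, or all vertices if there are fewer than $p$. Delete the vertices of $I$ that were never marked.
\end{RR}

\begin{lemma}\label{L:RR1}
Reduction Rule~\ref{RR1} is safe for $\varphi\in\{\EF,\EFO,\EFX\}$.
\end{lemma}
\begin{proof}
A $\varphi$-allocation of $G'$ is also one of $G$. Conversely, take a $\varphi$-allocation of $G$ that uses as few deleted vertices as possible, and suppose that $\pi_i$ contains a deleted vertex $v$. Choose $j\in\{1,2\}$ different from the type of $i$. The $j$-class of $v$ contains $p$ marked vertices of $u_j$-value at most $u_j(v)$. Only $p-1$ vertices other than $v$ are allocated, so one of these marked vertices, say $v'$, is unallocated.

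Replace $v$ by $v'$. Every agent's value for her own bundle is unchanged. By Observation~\ref{O:twin}, $\pi_i$ stays connected and $u_{i'}^\varphi(\pi_i)$ does not increase for any agent $i'$. We obtain a $\varphi$-allocation with fewer deleted vertices, a contradiction.
\end{proof}

\subsection{Kernel for \PROP-\ICFD}
Let $\theta_i=\lceil u_i(V(G))/n\rceil$. If $\theta_i>p2^b$ for some $i$, we output a fixed No-instance. Otherwise, we apply the following rule. As in~\cite{GZ}, we use a dummy agent and vertex to account for the value of the deleted items.

\begin{RR}\label{RR2}
For each $S\subseteq U$ and each type $j$, mark $p$ vertices of largest $u_j$-value among the vertices of $I$ with neighborhood $S$, or all of them if there are fewer than $p$. Delete the unmarked vertices of $I$ to obtain $G'$. Attach a new leaf $x$ to any vertex of $G'$, and set $u_i(x)=(n+1)\theta_i-u_i(V(G'))$ for each agent $i$. Add an agent who values $x$ at $1$ and all other vertices at $0$, and increase $p$ by one.
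\end{RR}

\begin{lemma}\label{L:RR2}
Reduction Rule~\ref{RR2} is safe for \PROP.
\end{lemma}
\begin{proof}
We have $u_i(x)\ge0$ because $u_i(V(G'))\le n\theta_i$. In the new instance, the proportional share of an original agent $i$ is exactly $\theta_i$.

Suppose that $G$ has a \PROP allocation. As in Lemma~\ref{L:RR1}, a deleted vertex in $\pi_i$ can be replaced by an unallocated marked vertex with the same neighborhood, this time one that agent $i$ values at least as much. After all replacements, we give $x$ to the new agent.

Conversely, a \PROP allocation of the new instance gives $x$ to the new agent. The other bundles lie in $G'$, meet the thresholds $\theta_i$, and contain at most $p$ vertices in total. Since $G$ is connected, we can repeatedly add an unused vertex of $G$ to an adjacent bundle until the total is exactly $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
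The two rules run in polynomial time and are safe. The first marks at most $2p\,2^{\vcn}\val^{a-1}$ vertices, and the second at most $ap\,2^{\vcn}$. To encode the result, write down $G[U]$ in $\vcn^2=\Oh(2^{\vcn})$ bits, followed by the values on $U$. Then, for each $S\subseteq U$ in a fixed order, list the value vectors of the marked vertices with neighborhood $S$. For \PROP, append the neighbor and the values of $x$. Each value vector takes $(p+b)^{\Oh(1)}$ bits.
\end{proof}

\section{Incompressibility of \LCS}\label{S:list}
An instance of \LCS consists of a circuit $C(z,y)$, where $z\in\{0,1\}^k$, and an explicitly listed nonempty set $X\subseteq\{0,1\}^k$. Call $z$ \emph{good} if $C(z,y)=1$ for some $y$. The question is whether $X$ contains a good string. The characteristic vector of $X$ has $2^k$ bits, and we show that this is essentially optimal. We use two known results.

\begin{proposition}[\cite{VV}]\label{P:VV}
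There is a randomized polynomial-time algorithm that maps a circuit $F$ to a circuit $F'$ as follows. If $F$ is unsatisfiable, then so is $F'$. If $F$ is satisfiable, then $F'$ has exactly one satisfying assignment with probability $\Omega(1/|F|)$.
\end{proposition}

\begin{proposition}[\cite{Lenstra}]\label{P:factor}
A bivariate polynomial over a finite field $\mathbb{F}$ can be factored into irreducible polynomials in deterministic time polynomial in its degree and $|\mathbb{F}|$.
\end{proposition}

\begin{lemma}\label{L:unique}
Suppose that \LCS has a compression $f$ of size $\Oh(2^{(1-\eps)k}|C|^c)$ for constants $\eps,c>0$. Then some nondeterministic polynomial-time algorithm has an accepting run on every unsatisfiable circuit, and has none on any circuit with exactly one satisfying assignment.
\end{lemma}
\begin{proof}
Let $F(y)$ be the input circuit and let $s=|F|$. We may assume that $s$ exceeds a suitable constant. Put $k=\lceil\gamma\log s\rceil$, where $\gamma\ge2$ is a fixed integer with $\eps\gamma\ge c+2$. Then $2^k$ is polynomial in $s$. Construct the field $\mathbb{F}$ of order $2^k$ by searching for an irreducible polynomial, and identify $\mathbb{F}$ with $\{0,1\}^k$ through a basis over $\mathbb{F}_2$.

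For an assignment $y=(y_1,y_2,\dots)$, let $P_y(Y)=\sum_i y_iY^{i-1}\in\mathbb{F}[Y]$. Its degree is less than $s$. For each $\alpha\in\mathbb{F}$, build a circuit $C_\alpha(z,y)$ that accepts exactly when $F(y)=1$ and $z=P_y(\alpha)$. The map $y\mapsto P_y(\alpha)$ is $\mathbb{F}_2$-linear, so we can take $|C_\alpha|=\Oh(sk)$. By the choice of $\gamma$, every string $f(C_\alpha,X)$ has at most $L=\lfloor2^k/(8s)\rfloor$ bits. Also,
\begin{equation}\label{E:deg}
2s(L+1)<2^{k-1}.
\end{equation}

The algorithm has three steps.
\begin{enumerate}
\item For each $\alpha\in\mathbb{F}$, start with $K_\alpha=\mathbb{F}$. While $|K_\alpha|\ge L+2$, guess nonempty sets $X,X'\subseteq K_\alpha$ and an element $z\in X\setminus X'$. Reject if $f(C_\alpha,X)\ne f(C_\alpha,X')$. Otherwise, delete $z$ from $K_\alpha$.
\item Find a nonzero polynomial $\Psi\in\mathbb{F}[Y,Z]$ with $\deg_Y\Psi\le2^{k-1}$ and $\deg_Z\Psi\le2(L+1)$ such that $\Psi(\alpha,z)=0$ for all $\alpha\in\mathbb{F}$ and $z\in K_\alpha$.
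\item Factor $\Psi$. For each factor that is a scalar multiple of $Z-P_y(Y)$ for an assignment $y$, evaluate $F(y)$. Reject if one of these assignments satisfies $F$, and accept otherwise.
\end{enumerate}
Step~2 is a homogeneous linear system with at most $2^k(L+1)$ equations and $(2^{k-1}+1)(2L+3)$ unknowns, so it has a nonzero solution. Step~1 makes at most $2^{2k}$ deletions, and each call to $f$ has an input of length polynomial in $s$. By Proposition~\ref{P:factor}, the whole algorithm runs in polynomial time.

Suppose that $F$ is unsatisfiable. A set of size at least $L+2$ has at least $2^{L+2}-1$ nonempty subsets, while only $2^{L+1}-1$ strings have length at most $L$. So two distinct nonempty subsets of $K_\alpha$ always have the same image, and one of them contains an element missing from the other. Hence some run completes Step~1, and this run accepts.

Now suppose that $F$ has exactly one satisfying assignment $y^*$, and consider a run that completes Step~1. The only good string of $C_\alpha$ is $P_{y^*}(\alpha)$. If this string lies in $X\setminus X'$, then $(C_\alpha,X)$ is a Yes-instance and $(C_\alpha,X')$ is a No-instance, so their images differ. Thus $P_{y^*}(\alpha)$ is never deleted from $K_\alpha$. It follows that $\Psi(Y,P_{y^*}(Y))$ vanishes at all $2^k$ elements of $\mathbb{F}$. By~\eqref{E:deg}, its degree is at most $2^{k-1}+2s(L+1)<2^k$, so it is the zero polynomial. Therefore the irreducible polynomial $Z-P_{y^*}(Y)$ divides $\Psi$, and the run rejects in Step~3.
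\end{proof}

\begin{theorem}\label{th:list}
Let $\eps>0$. Unless \NPoly, \LCS has no compression of size $2^{(1-\eps)k}|C|^{\Oh(1)}$.
\end{theorem}
\begin{proof}
Suppose that such a compression exists. Run the algorithm of Proposition~\ref{P:VV} with sufficiently many, but polynomially many, independent random strings. By a union bound over all circuits of size $s$, some choice of these strings produces a uniquely satisfiable output for every satisfiable circuit of size $s$. Take this choice as advice.

Given $F$, run the algorithm of Lemma~\ref{L:unique} on every output, and accept if all these runs accept. An accepting computation exists exactly when $F$ is unsatisfiable. Hence $\mathsf{coNP}\subseteq\mathsf{NP}/\mathsf{poly}$, which is equivalent to \NPoly.
\end{proof}

\section{Incompressibility of \ICFD}\label{S:lower}
We begin with the part of the construction shared by Theorems~\ref{th:prop} and~\ref{th:envy}.

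\medskip
\noindent\textbf{Common Construction.}
Let $(C,X)$ be an instance of \LCS, and suppose that $k=\ell+dr$ for nonnegative integers $\ell,d,r$. Split each $z\in\{0,1\}^k$ as $(z_0,z_1,\dots,z_d)$, where $z_0$ has $\ell$ bits and $z_1,\dots,z_d$ are $r$-bit integers. Let $t=\ell+\lceil\log(\ell+1)\rceil$.

Build a circuit $D$ whose inputs are $S\in\{0,1\}^t$, $r$-bit integers $\xi_1,\dots,\xi_d$, and $y$. With $\xi_0$ denoting the first $\ell$ bits of $S$, the circuit accepts exactly when
\[
S=\code(\xi_0)\quad\text{and}\quad C\bigl((\xi_0,\xi_1,\dots,\xi_d),y\bigr)=1.
\]
Since $k\le|C|$, we have $|D|=|C|^{\Oh(1)}$. Apply Lemma~\ref{L:sum} to $D$ to obtain $\nu$, $\sigma$, $\Theta$, and $\Sigma$, and name the variables for the bits of $S$ by $1,\dots,t$.

Create a vertex for each literal, and call $e_1^1,\dots,e_t^1$ the \emph{ports}. For each $z\in X$, create a \emph{list vertex} $v_z$, adjacent to the ports $e_x^1$ with $x\in\code(z_0)$. Set $\sigma(v_z)=0$.

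\subsection{Incompressibility for \PROP}
\noindent\textbf{Construction.}
Use the common construction with $\ell=k$ and $d=r=0$. Add a vertex $h_1$ adjacent to all list vertices and to all literals except the ports. Add a vertex $h_2$ adjacent to all literals. The resulting graph is connected. There are two agents with the same valuation $u$. It equals $\sigma$ on literals and list vertices, and
\[
u(h_1)=2\Sigma-\Theta,\qquad u(h_2)=\Sigma+\Theta.
\]
The whole graph has value $4\Sigma$. Set $p=2\nu+3$.

\begin{lemma}\label{L:prop}
This instance has a \PROP allocation if and only if $X$ contains a good string.
\end{lemma}
\begin{proof}
Suppose that $z\in X$ and $C(z,y)=1$. Let $E$ be a set of literals with $\sigma(E)=\Theta$ that represents the satisfying assignment $(\code(z),y)$ of $D$. Give $E\cup\{h_1,v_z\}$ to one agent, and give $h_2$ and the remaining literals to the other. The ports in $E$ are adjacent to $v_z$, so both bundles are connected. Each has value $2\Sigma$, and together they have $p$ vertices.

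Conversely, in a \PROP allocation both bundles have value exactly $2\Sigma$. Thus all $2\nu+2$ vertices of positive value are allocated, along with exactly one list vertex $v_z$. Since $u(h_1)+u(h_2)=3\Sigma$, the bundle containing $h_1$ does not contain $h_2$. Its literals therefore have sum $\Theta$ and represent a satisfying assignment $(S,y)$ of $D$. Each port in this bundle has a neighbor in the bundle, which can only be $v_z$. Hence $\code(\xi_0)=S\subseteq\code(z)$. By Observation~\ref{O:code}, $z=\xi_0$, so $z$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prop}]
The construction takes polynomial time. The ports together with $h_1$ and $h_2$ form a vertex cover, so $2^{\vcn}\le2^{t+2}\le8(k+1)2^k$. Each of $\val$, $p$, and $b$ is $\Oh(\nu)=|C|^{\Oh(1)}$. By Lemma~\ref{L:prop}, a compression of the stated size would compress \LCS to $2^{(1-\eps)k}|C|^{\Oh(1)}$ bits. Now apply Theorem~\ref{th:list}.
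\end{proof}

\subsection{Incompressibility for \EF, \EFO, and \EFX}
Fix $a\ge2$ and $\varphi\in\{\EF,\EFO,\EFX\}$, and use the common construction with $d=a-1$. We first express \LCS as the search for one connected set under $a$ upper bounds. We then add agents who enforce these bounds.

\medskip
\noindent\textbf{Construction of the Weighted Graph.}
Add a vertex $h$ adjacent to all list vertices and to all literals except the ports. Delete any port that has no neighbor. Call the resulting connected graph $H$, and call its vertices other than $h$ \emph{ordinary}.

For $j\in[d]$, define $\lambda_j$ on ordinary vertices as follows. Let $\lambda_j(v_z)=z_j$. If the variable $x$ is a bit of $\xi_j$, let $\lambda_j(e_x^0)$ be the place value of that bit. On all other literals, $\lambda_j$ is zero. Put
\[
q=\nu+1,\qquad\Lambda=q2^r,\qquad W=d2^r+\Lambda\Sigma,
\]
and define weights $w_j$ and targets $T_j$ by
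\begin{align*}
w_1&=\lambda_1+\Lambda\sigma, & T_1&=2^r-1+\Lambda\Theta,\\
w_j&=\lambda_j, & T_j&=2^r-1\qquad(2\le j\le d),\\
w_a&=W-(w_1+\dots+w_d), & T_a&=qW-(T_1+\dots+T_d).
\end{align*}
Every weight lies between $0$ and $W$, and every target between $0$ and $qW$. A set $B$ of $q$ ordinary vertices is \emph{feasible} if $B\cup\{h\}$ is connected and $w_j(B)\le T_j$ for all $j\in[a]$.

\begin{lemma}\label{L:feasible}
Every feasible set $B$ satisfies $w_j(B)=T_j$ for all $j\in[a]$. A feasible set exists if and only if $X$ contains a good string.
\end{lemma}
\begin{proof}
Let $B$ be feasible. Since $\sum_jw_j(B)=qW=\sum_jT_j$, all $a$ inequalities are tight. Both $\lambda_1(B)$ and $2^r-1$ are nonnegative and less than $\Lambda$. Hence $\sigma(B)=\Theta$, and $\lambda_j(B)=2^r-1$ for all $j\in[d]$.

By Lemma~\ref{L:sum}, $B$ contains exactly $\nu$ literals, which represent a satisfying assignment $(S,\xi_1,\dots,\xi_d,y)$ of $D$. The one remaining vertex of $B$ is a list vertex $v_z$. For $j\in[d]$, we have $\lambda_j(B)=z_j+(2^r-1-\xi_j)$, so $z_j=\xi_j$. Ports are adjacent only to list vertices, so connectivity gives $\code(\xi_0)=S\subseteq\code(z_0)$. By Observation~\ref{O:code}, $z_0=\xi_0$. Thus $z$ is good.

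Conversely, let $z\in X$ and $C(z,y)=1$. Let $E$ be a set of literals with $\sigma(E)=\Theta$ that represents $(\code(z_0),z_1,\dots,z_d,y)$. The ports in $E$ are adjacent to $v_z$, so none of them was deleted, and $E\cup\{v_z,h\}$ is connected. By the same formulas, $B=E\cup\{v_z\}$ satisfies $w_j(B)=T_j$ for $j\in[d]$, and hence also for $j=a$.
\end{proof}

\noindent\textbf{Construction of the Instance.}
There is one agent of type $1$, called the \emph{guard}, and there are $t+3$ agents of each type $j\ge2$. Thus $n=1+d(t+3)$. Let $Q=n(3q+8)$. We obtain $G$ from $H$ by adding:
\begin{itemize}
\item a vertex $g$ adjacent to $h$;
\item $Q$ leaves attached to $h$ and $Q$ leaves attached to $g$, called \emph{blanks};
\item further leaves attached to $h$, called \emph{tokens}: one $1$-token, and $t+4$ $j$-tokens for each $j\ge2$.
\end{itemize}
There are $n+d\le2n$ tokens. Let $\delta=a$ if $\varphi=\EFO$, and $\delta=0$ otherwise. Set
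\[
p=2(Q+1)+(n-2)+q+\delta.
\]
Since $H$ has at least $q$ ordinary vertices, $p\le|V(G)|$.

\medskip
\noindent\textbf{Valuation Function.}
Let $M=qW+1$ and $R=2(q+2)M$. Set $u_1(h)=M$, and $u_j(h)=R$ for $j\ge2$. For each type $j$, define the threshold
\[
\theta_j=u_j(h)+qM+T_j.
\]
The remaining values are as follows.
\begin{itemize}
\item For an ordinary vertex $v$, $u_j(v)=M+w_j(v)$. Thus $M\le u_j(v)<2M$.
\item $u_1(g)=\theta_1$, and $u_j(g)=R/2$ for $j\ge2$.
\item A $j$-token is worth $\theta_j$ to type $j$ and $0$ to every other type.
\item A blank is worth $0$ to every type.
\end{itemize}
Since $T_j<M$, we have
\begin{equation}\label{E:theta}
\theta_j<u_j(h)+(q+1)M\qquad\text{for all }j\in[a].
\end{equation}
In particular, $\theta_1<(q+2)M$, and $\theta_j<(3q+5)M$ for $j\ge2$.

\begin{lemma}\label{L:forward}
If a feasible set exists, then the instance has a $\varphi$-allocation.
\end{lemma}
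\begin{proof}
Let $B$ be feasible. Give $g$ and its blanks to the guard. Give one agent of type $2$ the bundle $\pi$ consisting of $h$, its blanks, $B$, and, if $\varphi=\EFO$, one token of each type. Give each of the other $n-2$ agents a token of her own type. All bundles are connected, and they contain $p$ vertices in total.

By Lemma~\ref{L:feasible}, $u_j(B\cup\{h\})=\theta_j$ for all $j$. So every agent of type $j$ values her own bundle at $\theta_j$ or more. Type $j$ values every bundle other than $\pi$ at no more than $\theta_j$. If $\varphi\ne\EFO$, then $u_j(\pi)=\theta_j$. If $\varphi=\EFO$, then removing the $j$-token, which is a leaf, lowers $u_j(\pi)$ to $\theta_j$. In both cases, the allocation satisfies $\varphi$.
\end{proof}

\noindent\textbf{Structure of a Fair Allocation.}
For the other direction, fix a $\varphi$-allocation. We show that it has the shape used in Lemma~\ref{L:forward}. We will use the fact that a bundle $\pi$ with $\mu$ ordinary vertices satisfies $u_j^\varphi(\pi)\ge(\mu-1)M$ for every type $j$.

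\begin{observation}\label{O:bound}
For every type $j\ge2$ and every bundle $\pi$, we have $u_j^\varphi(\pi)\le\theta_j$.
\end{observation}
\begin{proof}
The ports together with $h$ and $g$ form a vertex cover of size at most $t+2$. One of the $t+3$ agents of type $j$ receives no vertex of this cover. Her bundle is then a single ordinary vertex, blank, or token, and so she values it at no more than $\theta_j$. Her fairness condition gives the claim.
\end{proof}

\begin{observation}\label{O:cut}
Each of $h$ and $g$ lies in a bundle $\pi$ together with at least two of its blanks. In particular, it does not belong to $\tau(\pi)$.
\end{observation}
\begin{proof}
By Observation~\ref{O:bound} and $\theta_2<(3q+5)M$, each bundle has at most $3q+5$ ordinary vertices. So at most $n(3q+5)+2n+2$ allocated vertices are not blanks. Suppose that the claim fails for one of $h$ and $g$. By connectivity, every bundle then contains at most one of its blanks, so at most $Q+n$ blanks are allocated in total. The allocation thus has at most $Q+n(3q+8)+2=2Q+2<p$ vertices, a contradiction.
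\end{proof}

By Observation~\ref{O:cut}, the bundle $\pi$ containing $h$ has $u_j^\varphi(\pi)\ge R$ for all $j\ge2$. Hence every agent other than the guard values her own bundle at $R$ or more.

\begin{observation}\label{O:guard}
The guard's bundle consists of $g$ and some of its blanks. Consequently, $u_1^\varphi(\pi)\le\theta_1$ for every bundle $\pi$.
\end{observation}
\begin{proof}
If a bundle $\pi$ contained both $h$ and $g$, then Observation~\ref{O:cut} would give $u_2^\varphi(\pi)\ge3R/2=(3q+6)M>\theta_2$. This contradicts Observation~\ref{O:bound}. So the bundle containing $g$ consists of $g$ and some of its blanks. It is worth only $R/2$ to every type $j\ge2$, and therefore belongs to the guard, who values it at exactly $\theta_1$.
\end{proof}

\begin{observation}\label{O:single}
Each of the $n-2$ agents who receive neither $h$ nor $g$ receives a single vertex.
\end{observation}
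\begin{proof}
Such an agent is not the guard, so she needs value at least $R$. If her bundle has two or more vertices, then all of them are ordinary, because blanks and tokens are adjacent only to $h$ or $g$. By Observation~\ref{O:guard} and $\theta_1<(q+2)M$, the bundle has at most $q+2$ vertices. Its value is then less than $2(q+2)M=R$, a contradiction.
\end{proof}

\begin{lemma}\label{L:reverse}
If the instance has a $\varphi$-allocation, then a feasible set exists.
\end{lemma}
\begin{proof}
Let $\pi$ be the bundle containing $h$. Let $B$ be its set of ordinary vertices and $\Gamma$ its set of tokens. By Observations~\ref{O:guard} and~\ref{O:single}, $g\notin\pi$ and $|\pi|\ge p-(Q+1)-(n-2)$. Since $\pi$ has at most $Q$ blanks,
\[
|B|+|\Gamma|\ge q+\delta.
\]
By Observations~\ref{O:bound} and~\ref{O:guard}, $u_j^\varphi(\pi)\le\theta_j$ for every $j\in[a]$. Note that $h$ together with a $j$-token is worth more than $\theta_j$ to type $j$. We claim that
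\begin{equation}\label{E:goal}
|B|\ge q\qquad\text{and}\qquad u_j(B\cup\{h\})\le\theta_j\ \text{ for all }j\in[a].
\end{equation}

\smallskip
\noindent\textbf{Case 1:} $\varphi\in\{\EF,\EFX\}$. The bundle $\pi$ contains a blank, which lies in $\tau(\pi)$. Hence $u_j(\pi)=u_j^\varphi(\pi)\le\theta_j$ for all $j$. This forces $\Gamma=\emptyset$, and~\eqref{E:goal} follows.

\smallskip
\noindent\textbf{Case 2:} $\varphi=\EFO$. For each $j$, removing some vertex other than $h$ lowers $u_j(\pi)$ to at most $\theta_j$. If $\Gamma$ contains a $j$-token, then this token must be the removed vertex. Therefore it is the only $j$-token in $\Gamma$, and $u_j(B\cup\{h\})\le\theta_j$. In particular, $|\Gamma|\le a$, and so $|B|\ge q$.

It remains to show that $|\Gamma|=a$. If $\Gamma=\emptyset$, then $|B|\ge q+a\ge q+2$. After any removal, $h$ and at least $q+1$ ordinary vertices remain, and by~\eqref{E:theta} their value exceeds $\theta_j$. So $\Gamma$ contains a $j$-token for some $j$. For this $j$, the inequality $u_j(B\cup\{h\})\le\theta_j$ and~\eqref{E:theta} give $|B|\le q$. Hence $|\Gamma|\ge a$, so $\Gamma$ contains a token of every type. This proves~\eqref{E:goal}.

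\smallskip
By~\eqref{E:goal}, $|B|M+w_j(B)\le qM+T_j$ for all $j$. Since $|B|\ge q$ and $T_j<M$, we get $|B|=q$ and $w_j(B)\le T_j$. Finally, $B\cup\{h\}$ is obtained from $\pi$ by deleting leaves attached to $h$, so it is connected. Thus $B$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:envy}]
Fix a rational $\rho\in[0,1]$. Given $(C,X)$, let $\ell=\lceil\rho k\rceil$ and $r=\lceil(1-\rho)k/d\rceil$. Pad the strings in $X$ to length $\ell+dr$ with zeros, which the circuit ignores. This adds at most $d+1$ bits. Now apply the construction, which takes polynomial time. By Lemmas~\ref{L:feasible}, \ref{L:forward}, and~\ref{L:reverse}, it produces an equivalent instance of $\varphi$-\ICFD with $a$ types.

We have $\vcn\le t+2$, and $p$ and $b$ are polynomial in $|C|$. On list vertices, the weights $w_1,\dots,w_d$ together take at most $2^r$ distinct values, and $w_a$ takes at most $d2^r$. The literals contribute at most $2a\nu$ values, and all other vertices at most $a+4$. Therefore
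\[
2^{\vcn}\le2^{\rho k}|C|^{\Oh(1)}\qquad\text{and}\qquad\val^{a-1}\le2^{(1-\rho)k}|C|^{\Oh(1)}.
\]

For (i), take $\rho=1$. For (ii), take $\rho=0$; then $t=0$, the graph is a tree with minimum vertex cover $\{h,g\}$, and $n=3a-2$. For (iii), take the given $\rho$. In each case, a compression of the stated size would compress \LCS to $2^{(1-\eps/d)k}|C|^{\Oh(1)}$ bits. Now apply Theorem~\ref{th:list}.
\end{proof}

\subsection{Incompressibility for Stars with Two Values}
Here the number of types is unbounded. In \textsc{Perfect $r$-Set Matching}, we are given a family of $r$-element subsets of $[s]$, and we ask whether it contains $s/r$ pairwise disjoint sets.

\begin{proposition}[\cite{DM}]\label{P:DM}
For $r\ge3$ and $\eps>0$, \textsc{Perfect $r$-Set Matching} has no compression of size $\Oh(s^{r-\eps})$, unless \NPoly.
\end{proposition}

\begin{proposition}[\cite{FT}]\label{P:FT}
Given $u\in\mathbb{Z}^m$, we can compute in polynomial time a vector $u'\in\mathbb{Z}^m$ with entries of $m^{\Oh(1)}$ bits such that $u\cdot x$ and $u'\cdot x$ have the same sign for every $x\in\{-1,0,1\}^m$.
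\end{proposition}

\noindent\textbf{Construction.}
We may assume that $\kappa=s/r$ is an integer with $\kappa\ge3$, and that every element lies in some set. Take a star with $s+1$ leaves for each set of the family. Agent $0$ values every vertex at $1$. Each agent $i\in[s]$ values a leaf at $1$ if its set contains $i$, and at $0$ otherwise. She values the center at $1$ if $\varphi=\EFO$, and at $0$ otherwise. Set $p=s+\kappa+1$.

\begin{lemma}\label{L:star}
This instance has a $\varphi$-allocation if and only if the family contains $\kappa$ pairwise disjoint sets.
\end{lemma}
\begin{proof}
Every allocation consists of $s$ single leaves and one bundle $\pi$ formed by the center and $\kappa$ leaves. In a $\varphi$-allocation, agent $0$ must receive $\pi$, since $u_0^\varphi(\pi)\ge\kappa>1$. So each agent $i\in[s]$ has value at most $1$. Let $\mu_i$ be the number of leaves in $\pi$ whose sets contain $i$. Then $u_i^\varphi(\pi)$ equals $\mu_i$ for \EF, $\min\{\mu_i,\kappa-1\}$ for \EFX, and $\max\{\mu_i,1\}$ for \EFO. In all three cases, it is at most $1$ exactly when $\mu_i\le1$. Hence the $\kappa$ leaves in $\pi$ represent disjoint sets.

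Conversely, given $\kappa$ disjoint sets, give agent $0$ the center and one leaf for each of them. Give every other agent an unused leaf that she values at $1$. By the same formulas, this allocation satisfies $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
Suppose that a kernel with $p^{\Oh(1)}$ vertices exists. Its output has no more agents than vertices, or else it is trivially a No-instance. Fairness depends only on how each agent compares sets of vertices, so we can apply Proposition~\ref{P:FT} to each valuation. This gives a compression of size $\Oh(p^c)$ for some constant $c$. The construction has $p\le2s+1$. Choosing an integer $r>\max\{c,2\}$, Lemma~\ref{L:star} and Proposition~\ref{P:DM} give \NPoly.
\end{proof}

\section{Oracle Protocols for \PROP-\ICFD and \EF-\ICFD}\label{S:protocol}
In any allocation, only a few items outside the vertex cover are needed to join large parts of the cover. Alice can therefore send representatives for the other items, and let Bob tell her which additions would complete a solution.

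Fix $a$ and $\eps$, and apply Observation~\ref{O:cover} with $\gamma=\eps$. If $m^2<2^{\eps\cdot\vcn}$, Alice sends the whole instance. Otherwise, she has a minimum vertex cover $U$, and $2^{\vcn}$ is polynomial in $m$. We may assume $U\ne\emptyset$. For \PROP, she computes the thresholds $\lceil u_i(V(G))/n\rceil$ and answers No if one exceeds $p2^b$. From then on, proportionality in a subgraph refers to these fixed thresholds.

Choose a constant $0<\eta<1/2$ whose binary entropy $\eps'$ is less than $\eps$. There are at most $(\vcn+1)2^{\eps'\vcn}$ sets $S\subseteq U$ with $|S|\le\eta\cdot\vcn+1$. For each such $S$ and each of the $\val^a$ value vectors, Alice marks $p$ vertices outside $U$ that have this value vector and are adjacent to all of $S$. If there are fewer than $p$, she marks them all. She also marks $U$.

\begin{lemma}\label{L:few}
For $\varphi\in\{\PROP,\EF\}$, if a $\varphi$-allocation exists, then one exists with fewer than $1/\eta$ unmarked vertices.
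\end{lemma}
\begin{proof}
Take a $\varphi$-allocation with as few unmarked vertices as possible, and fix a rooted spanning tree of each bundle. Let $v$ be an allocated unmarked vertex, and let $S\subseteq U$ be its set of neighbors in its tree. If $|S|\le\eta\cdot\vcn+1$, then $p$ marked vertices have the same values as $v$ and are adjacent to all of $S$. One of them is unallocated. Using it in place of $v$ preserves connectivity and all bundle values, contrary to the choice of the allocation.

So every allocated unmarked vertex has more than $\eta\cdot\vcn$ children, all of them in $U$. Different vertices have disjoint sets of children, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:protocol}]
Alice sends $U$, the subgraph induced by the marked vertices, their values, the set of all distinct values, the agents' types, $p$, and, for \PROP, the thresholds. Since $\eps'<\eps$, this takes $2^{\eps\cdot\vcn}(\val+p+b)^{\Oh(1)}$ bits.

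A vertex outside $U$ is described by its neighborhood and its value vector. For each multiset of fewer than $1/\eta$ descriptions, Bob reports whether adding vertices with these descriptions to the marked subgraph permits a fair allocation. His reply has at most $(2^{\vcn}\val^a+1)^{1/\eta}$ bits, which is polynomial in the input size. Alice accepts if some multiset with a positive answer is realized by distinct unmarked vertices of $G$. A fair allocation of such a subgraph is also one of $G$, and Lemma~\ref{L:few} gives the converse.
\end{proof}

\section{Conclusion}
Unless \NPoly, and up to factors polynomial in $p$ and $b$, the exponents in $2^{\vcn}\val^{a-1}$ are optimal for compressing \EF-, \EFO-, and \EFX-\ICFD with any fixed number $a\ge2$ of agent types. For \PROP-\ICFD, the corresponding bound is $2^{\vcn}$.

Several cases remain open. We did not determine the exponents for the envy-based notions with a single type, or the best dependence on $p$. Parts (i) and (iii) of Theorem~\ref{th:envy} use an unbounded number of agents, and Theorems~\ref{th:prop} and~\ref{th:envy} use values encoded in binary. For constant $\val$ and growing $a$, Theorem~\ref{th:star} excludes polynomial kernels but does not identify the true rate of growth.

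Fomin and Golovach~\cite{FG} showed that lower bounds from deterministic compositions hold under the weaker assumption $\mathsf{NP}\ne\mathsf{coNP}$. Our proof of Theorem~\ref{th:list} uses advice only to isolate a satisfying assignment, and we do not know whether this can be avoided. Finally, that theorem does not involve fair division, and it may apply to other problems whose kernels keep a vertex for every subset of a vertex cover.

\end{document}
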